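# Non-Uniqueness in Dirichlet Boundary Control of the Instationary Navier-Stokes System

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Navier-Stokes system without body force is considered in a bounded Lipschitz domain of $\mathbb R^d$, $d=2,3$, with all velocity components controlled on an arbitrarily small part of the boundary. We construct a boundary control which drives a fluid at rest into a continuum of different states. It belongs to $L^q(0,T;L^p(\partial\Omega))$ whenever $2/q+(d-1)/p>1$, and in particular to $L^2(\Sigma)$. For $d=3$ the states are Leray-Hopf solutions. For $d=2$ they have bounded energy and are limits of states of smooth controls, and controls with this property are dense. In smooth planar domains the range of exponents is sharp for $1<p,q<\infty$. As a consequence, for $d=2$ and generic targets, the gradient and the Hessian of the tracking functional are unbounded on every ball of the $L^2(\Sigma)$ control space.

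## 1 Introduction and Preliminaries

This paper concerns the choice of the control space for problems such as

$$(\mathcal P)\qquad \text{minimize }\ J(y,u)=\tfrac12|y-z|^2_{L^2(Q)}+\tfrac\alpha2|u|^2_{L^2(\Sigma)}$$

subject to

$$(NS)\qquad\begin{cases} y_t-\nu\Delta y+(y\cdot\nabla)y+\nabla \mathsf p=0,\quad \operatorname{div}y=0&\text{in }Q,\\ y=u&\text{on }\Sigma,\\ y(0)=y_0&\text{in }\Omega.\end{cases}$$

Here $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, is a bounded Lipschitz domain with boundary $\Gamma$, $Q=(0,T)\times\Omega$ and $\Sigma=(0,T)\times\Gamma$. The control vanishes outside a nonempty, relatively open set $\Gamma_c\subset\Gamma$. After rescaling we may take $\nu=1$.

Gradient and Newton methods work with the reduced functional $\hat J(u)=J(y(u),u)$, so they presuppose that a control determines its state. Hinze and Kunisch [HK] developed second order methods for $d=2$ in a setting which covers the Sobolev spaces of controls from [FGH] and [GM]. They observed that controls which are only square integrable in time, as used in [B], are convenient in practice but seem to have no function space framework.

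We show that for $L^2(\Sigma)$ there is a true obstruction. Two sequences of smooth controls can have the same limit while their states converge to different solutions of $(NS)$. On smooth planar domains this happens in $L^p(\Sigma)$ exactly when $p<3$. In three dimensions the same construction gives non-unique Leray-Hopf solutions with zero initial velocity and zero force.

We next relate this to earlier work. Well-posedness for rough boundary data is studied in [A, FGS, R, BLS]. The positive half of our threshold result belongs to that circle of ideas.

Jia and Šverák [JS] proposed to derive non-uniqueness from an instability in similarity variables. Albritton, Brué and Colombo carried this out with a singular body force, also in bounded domains [ABC, ABC1]. Unforced non-unique Leray-Hopf solutions with singular initial velocity are constructed in [HWY, CIJP, HQSZ]. For other classes of solutions see [CL, CP], and for numerical evidence in the plane see [AGKR]. Restricting two such solutions to a subdomain does not solve our problem, because nothing forces their boundary values to agree. To our knowledge, non-uniqueness caused by the boundary data alone has not been established before.

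We follow the strategy of [JS, ABC], but with a new instability, which needs no numerical input. The background flow is a potential flow, and hence an exact solution at every amplitude. A vortex near a no-slip wall creates a layer of opposite vorticity. Starting with two opposite vortices, we let the background flow join each of them with the layer created by the other. This doubles the circulations, and the operation is repeated on growing scales.

The doubling recalls the dynamo of [VZ]. The use of fast potential flows goes back to Coron [C]. Huang, Liu and Zhuo [HLZ] produce a prescribed drift from Lie brackets of potential flows by a Hahn-Banach argument, and Lemma 3.4 is a half-space version of that idea.

Section 2 states the results on the control-to-state mapping. The instability is proved in Section 3 and the states are constructed in Section 4. Section 5 draws the consequences for the derivatives of $\hat J$.

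We first collect some tools. The norm and inner product of $L^2$ are written $|\cdot|$ and $(\cdot,\cdot)$. For open $G\subset\mathbb R^d$, let $H(G)$ and $V(G)$ be the closures of the solenoidal test fields $C^\infty_{c,\sigma}(G)$ in $L^2$ and in $H^1$. Extending by zero, we regard them as subspaces of $\mathcal H=L^2(\mathbb R^d)^d$. The orthogonal projection onto $H(G)$ is $P$ and the Stokes operator is $A$.

For $G=\mathbb R^d_+=\{x_d>0\}$ we write $H_+$ and $V_+$. Recall that $H_+$ consists of the solenoidal elements of $\mathcal H$ which vanish for $x_d<0$, that $V_+=H_+\cap H^1(\mathbb R^d)^d$, and that $D(A)\subset H^2(\mathbb R^d_+)^d\subset L^\infty$; see [S]. The dilation
$$D_\lambda w(x)=\lambda w(\lambda x)$$
has norm $\lambda^{1-d/2}\le1$ on $\mathcal H$ for $\lambda\ge1$.

For a solenoidal field $b\in L^\infty(s,s';W^{1,\infty}(G)^d)$ we shall use the linearized problem

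$$w_t-\Delta w+(b\cdot\nabla)w+(w\cdot\nabla)b+\nabla\mathsf p=F,\quad \operatorname{div}w=0,\quad w|_{\partial G}=0,\quad w(s)=Pv. \tag{1}$$

Its solution operator is the mapping $v\mapsto w(s')$ on $\mathcal H$ for $F=0$.

**Lemma 1.1.** *Let $\|F\|$ be the norm of $F$ in $L^\infty(s,s';L^{3/2}(G))$. The variational solution of (1) belongs to $C((s,s'];V(G))$, and*
$$|w(t)|+(t-s)^{1/2}|w(t)|_{H^1}\le C(|v|+\|F\|).$$
*If $v\in V(G)$, then $|w(t)|_{H^1}\le C(|v|_{H^1}+(t-s)^{1/4}\|F\|)$. The constant depends only on $s'-s$ and the norm of $b$, and not on $G$.*

*Proof.* On $V(G)$ we have $|\varphi|_{L^3}\le C|\varphi|^{1/2}|\varphi|_{H^1}^{1/2}$ with a universal constant. The spectral theorem and duality give $|e^{-tA}PF|_{H^1}\le Ct^{-3/4}|F|_{L^{3/2}}$ for bounded $t$. The terms containing $b$ are bounded from $H^1$ to $L^2$. The claims now follow from Duhamel's formula and the singular Gronwall lemma. $\square$

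We write $G_k\to\mathbb R^d_+$ if each compact subset of $\{x_d>0\}$ is eventually contained in $G_k$, and each compact subset of $\{x_d<0\}$ is eventually disjoint from $G_k$.

**Lemma 1.2.** *Let $G_k\to\mathbb R^d_+$. Let $b_k$ be solenoidal on $G_k$ and uniformly bounded in $W^{1,\infty}$. Assume that $b_k\to b$ in $C^1$ on compact subsets of $\mathbb R^d_+$, and that $\sup_k\sup_{|x|>r}|\nabla b_k|\to0$ as $r\to\infty$, all uniformly in $t\in[s,s']$.*

*(i) If $v_k\rightharpoonup v$ in $\mathcal H$ and $F\in L^2(s,s';\mathcal H)$ is fixed, then the solutions of (1) satisfy $w_k(t)\rightharpoonup w(t)$ for every $t$.*

*(ii) The solution operators satisfy $\limsup_k\|\mathcal T_k-\mathcal T\|\le2$.*

*Proof.* The $w_k$ are bounded in $L^\infty(\mathcal H)\cap L^2(H^1(\mathbb R^d))$, and every weak limit of $w_k(t)$ lies in $H_+$. For $\varphi\in C^\infty_{c,\sigma}(\mathbb R^d_+)$ the functions $(w_k(\cdot),\varphi)$ are equicontinuous. Hence a subsequence converges weakly for every $t$. The limit belongs to $L^2(V_+)$ and solves (1) in $\mathbb R^d_+$. Uniqueness gives (i).

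For (ii), let $F=0$, $|v_k|\le1$ and $v_k\rightharpoonup v$. By (i) and the $H^1$ bound, $w_k\to w$ strongly in $L^2(s,s';L^2_{loc}(\mathbb R^d))$. Since $\nabla b_k$ is uniformly small at infinity, the integrals $\int((w_k\cdot\nabla)b_k,w_k)\,dt$ converge. The energy identities for $w_k$ and $w$ therefore yield
$$\limsup|w_k(s')|^2\le1+|w(s')|^2-|Pv|^2.$$
Together with weak convergence, this gives $\limsup|\mathcal T_kv_k-\mathcal Tv|\le1$. The same argument with $G_k=\mathbb R^d_+$ and $b_k=b$ gives $\limsup|\mathcal Tv_k-\mathcal Tv|\le1$. Every bounded sequence has a weakly convergent subsequence, so (ii) follows. $\square$

## 2 The Control-to-State Mapping

A control is called *regular* if it vanishes outside $\Gamma_c$ and is the trace of a solenoidal field $g\in C^\infty([0,T]\times\overline\Omega)^d$ which is zero near $t=0$. The space of these controls is $U_{reg}$, and its closure in $L^q(0,T;L^p(\Gamma)^d)$ is $U^{q,p}$.

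Let $y_0\in H(\Omega)$. A *state* of a control $u$ is a weakly continuous, solenoidal field $y\in L^\infty(0,T;L^2)\cap L^1(0,T;H^1)$ with trace $u$ and $y(0)=y_0$, such that
$$\tfrac d{dt}(y,\varphi)+(\nabla y,\nabla\varphi)-(y\otimes y,\nabla\varphi)=0\qquad\text{for all }\varphi\in C^\infty_{c,\sigma}(\Omega).$$
Every regular control has a Leray-Hopf state. This is a state for which $y-g\in L^\infty(H(\Omega))\cap L^2(V(\Omega))$ satisfies the energy inequality. For $d=2$ it is unique and is denoted by $y(u)$.

A pair $(q,p)\in[1,\infty)^2$ is called *supercritical* if
$$\theta=\frac2q+\frac{d-1}p-1>0 .$$

**Theorem 2.1.** *Let $d\in\{2,3\}$ and $\bar u\in U_{reg}$. Let $\bar y$ be a Leray-Hopf state of $\bar u$ which is bounded in $H^1(\Omega)^d$ on a right neighborhood of $t_0\in[0,T)$. Let $\Gamma$ have a tangent plane at $x_0\in\Gamma_c$, and put $\ell=(t-t_0)^{1/2}$. Then there are constants $C,\sigma>0$ such that the following holds for a sequence of numbers $h\downarrow0$.*

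*(i) There is a solenoidal field $b$, smooth on $(t_0,T]\times\overline\Omega$, which vanishes for $t\notin(t_0,t_0+h)$ and on $\Gamma\setminus\Gamma_c$, and satisfies*
$$|\partial_t^i\nabla^jb(t,x)|\le C\ell^{-1-2i-j}\Big(1+\frac{|x-x_0|}{\ell}\Big)^{-6},\qquad 2i+j\le2. \tag{2}$$
*The control $u=\bar u+b|_\Sigma$ satisfies $|u-\bar u|_{L^q(L^p)}\le C_{q,p}h^{\theta/2}$ for every supercritical pair.*

*(ii) The control $u$ has a continuum of states $y^a$. They equal $\bar y$ on $[0,t_0]$ and are Leray-Hopf solutions on $[t_0+h,T]$. On $(t_0,t_0+h]$ they are pairwise different and have the form $y^a=\bar y+b+w^a$, where $w^a$ is continuous with values in $V(\Omega)$ and*
$$|w^a(t)|+\ell\,|\nabla w^a(t)|\le C\ell^{d/2-1}(\ell^2/h)^\sigma. \tag{3}$$

*(iii) For each $a$ there are $u_K\in U_{reg}$ with states $y_K$ such that $u_K\to u$ in $U^{q,p}$ for every supercritical pair, and $y_K\to y^a$ in $L^2((0,t_0+h)\times\Omega)^d$. If $d=2$, then $y_K=y(u_K)$ and the convergence holds in $L^2(Q)^2$.*

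The proof occupies Sections 3 and 4. By Rademacher's theorem almost every $x_0\in\Gamma_c$ is admissible. For the fluid at rest we may take $t_0=0$.

If $d=2$, then almost every $t_0$ is admissible for any $y_0$ and $\bar u$. Indeed, if $\bar y(t_0)\in H^1$, then Lemma 1.1 and the contraction principle give a local solution with values in $H^1$, which coincides with $\bar y$ by uniqueness.

**Corollary 2.2.** *Let $d=3$ and $y_0=0$. There is a solenoidal field*
$$b\in L^2(0,T;H^1)\cap H^1(0,T;H^{-1})\cap L^4(Q)$$
*whose trace vanishes outside $\Gamma_c$ and has a continuum of Leray-Hopf states. More precisely, the differences $w^a=y^a-b$ belong to $L^\infty(H(\Omega))\cap L^2(V(\Omega))$, tend to zero in $L^2$ as $t\downarrow0$, and satisfy the energy inequality. On an initial interval they satisfy the energy equality.*

*Proof.* Take $\bar u=0$, $\bar y=0$ and $t_0=0$. By (2), the quantities $|\nabla b|^2$, $|b_t|^2_{L^{6/5}}$ and $|b|_{L^4}^4$ are $O(t^{-1/2})$, which gives the regularity of $b$. The energy equality for $w^a$ holds on $[s,t]\subset(0,h]$. By (2) and (3) we may let $s\downarrow0$. $\square$

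Thus in three dimensions uniqueness fails for data in the trace space of $L^2(H^1)\cap H^1(H^{-1})$, which is the class used for the planar theory in [FGH]. In two dimensions we obtain the exact threshold.

**Theorem 2.3.** *Let $d=2$, $y_0\in H(\Omega)$ and $1<p,q<\infty$.*

*(i) If $2/q+1/p>1$, then for a dense set of $u\in U^{q,p}$ there is a continuum of states of $u$, each of which is the limit in $L^2(Q)^2$ of $y(u_K)$ for some regular controls $u_K\to u$. In particular, the mapping $u\mapsto y(u)$ is not closable on any ball of $U^{q,p}$.*

*(ii) If $2/q+1/p\le1$ and $\Gamma$ is smooth, then $u\mapsto y(u)$ extends to a real analytic mapping from $U^{q,p}$ to $L^2(Q)^2$.*

*Proof.* Assertion (i) follows from Theorem 2.1, since $\bar u\in U_{reg}$ is arbitrary and $h$ can be taken arbitrarily small.

For (ii) we may decrease $q$ until $2/q+1/p=1$. Put $r=2p$ and $\mathcal S=L^q(0,T;L^r(\Omega)^2)$. Then $2/q+2/r=1$, so $\mathcal S$ contains the energy class.

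Let $Lu$ be the Stokes solution with boundary values $u\in U_{reg}$ and zero initial value. If $(\varphi,\mathsf p)$ solves the backward Stokes system with right hand side $f$ and homogeneous data, then
$$\int_QLu\cdot f=-\int_\Sigma u\cdot(\partial_n\varphi-\mathsf p\,n).$$
By maximal regularity [GS], $\nabla\varphi$ and the normalized pressure are bounded in $L^{q'}(W^{1,r'})$ by $C|f|_{\mathcal S^*}$. The trace maps $W^{1,r'}(\Omega)$ into $L^{p'}(\Gamma)$. Hence $L$ extends to a bounded operator from $U^{q,p}$ to $\mathcal S$.

The operator $e^{-tA}P\operatorname{div}$ maps $L^{r/2}$ to $L^r$ with norm at most $Ct^{-1/2-1/r}$. By the Hardy-Littlewood-Sobolev inequality,
$$\mathcal K(y,y')(t)=-\int_0^te^{-(t-s)A}P\operatorname{div}(y\otimes y')\,ds$$
is a bounded bilinear mapping on $\mathcal S$. For regular $u$, the state $y(u)$ solves
$$y=e^{-tA}y_0+Lu+\mathcal K(y,y). \tag{4}$$

For general $u\in U^{q,p}$ write $u=u_1+u_2$, where $u_1$ is small and $u_2$ is the trace of a smooth field $g$ as above. The contraction principle gives $y_1=Lu_1+\mathcal K(y_1,y_1)$ in $\mathcal S$. Put $Y=y_1+g$. Then $y=Y+w$ solves (4) if $w$ solves the Navier-Stokes system with zero boundary values, initial value $y_0$, the additional term $\operatorname{div}(Y\otimes w+w\otimes Y)$, and a force in $L^2(H^{-1})$. Since
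$$|Y\otimes w|\,|\nabla w|\le\tfrac18|\nabla w|^2+C|Y|_{L^r}^q|w|^2,$$
Galerkin's method provides such a $w$ in the energy class.

Finally, for $y,y'\in\mathcal S$ the operator $I-\mathcal K(y,\cdot)-\mathcal K(\cdot,y')$ is invertible on $\mathcal S$. This follows by solving successively on finitely many time intervals on which $y$ and $y'$ are small. So the solution of (4) is unique, and it is analytic in $u$ by the implicit function theorem. $\square$

**Remark 2.4.** For $q=2$, alternative (i) holds for every finite $p$. It also holds in $L^2(0,T;H^s(\Gamma))$ for $0\le s<1/2$. Indeed, (2) gives $|b(t)|_{H^s(\Gamma)}\le C\ell^{-1/2-s}$, and the approximations in Section 4 obey the same bound.

## 3 An Unstable Potential Flow

Let $E$ be the fundamental solution of the Laplacian. A *multipole* is a field $\nabla\partial_d^6E(x-x^*)$ with $x^*_d<0$. A *carrier* is a finite linear combination of multipoles and the constant field $e_d$, with coefficients which are smooth functions of time. Every carrier is a harmonic gradient, and therefore solves the Navier-Stokes equations in $\mathbb R^d_+$.

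**Proposition 3.1.** *There exist $\lambda>1$, $\rho\in(1,\lambda^{1/2})$ and a field $B$ on $(0,\infty)\times\mathbb R^d_+$ with the following properties. It satisfies $B(t,x)=\lambda B(\lambda^2t,\lambda x)$, vanishes near $t=1$, and is a carrier on $[\lambda^{-2},1]$. If $\mathcal T(s',s)$ is the solution operator of (1) with $G=\mathbb R^d_+$ and $b=B$, then*
$$M=\mathcal T(1,\lambda^{-2})D_\lambda$$
*has no spectrum on the circle $|\mu|=\rho$, and its Riesz projection for $|\mu|>\rho$ has finite positive rank.*

We first prove an instability for a model in which vorticity can be rearranged freely. Then we realize the rearrangement by a carrier.

### 3.1 Doubling of circulation

For $d=2$ let $\Pi=\mathbb R^2_+$, $H^{sym}=H_+$ and $\mathcal C\xi=(\partial_2\xi,-\partial_1\xi)$.

For $d=3$ let $\Pi=\{(r,x_3):r,x_3>0\}$ be the meridian quadrant. Let $H^{sym}\subset H_+$ consist of the axisymmetric fields without swirl, and put $\mathcal C\xi=\operatorname{curl}(\xi e_\vartheta/(2\pi r))$, where $e_\vartheta$ is the azimuthal unit vector.

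In both cases $H^{sym}$ is invariant under $e^{-tA}$ and $D_\lambda$. The *canonical coordinates* on $\Pi$ are $(x_1,x_2)$ and $(r^2/2,x_3)$, respectively. Integrals over subsets of $\Pi$ refer to $dx_1dx_2$ or $dr\,dx_3$.

Each $\varphi\in H^{sym}$ equals $\mathcal C\xi$ for a unique stream function $\xi=\xi[\varphi]$ which vanishes on $\partial\Pi$. If $\varphi$ is bounded, then $\xi[\varphi]$ is Lipschitz on bounded sets. For $w\in V_+\cap H^{sym}$ the scalar vorticity $\omega[w]$ satisfies
$$(w,\mathcal C\chi)=\int_\Pi\omega[w]\,\chi \tag{5}$$
for all Lipschitz $\chi$ with compact support in $\overline\Pi$, away from the axis if $d=3$. Because of the no-slip condition, $\chi$ need not vanish on the wall $x_d=0$. This is the source of the instability.

For $\tau>0$ let $S=e^{-\tau A}$. For $X\in\Pi$ define $f_X\in H^{sym}$ by
$$(f_X,\varphi)=\xi[S\varphi](X).$$
This is the flow into which a unit vortex at $X$ has diffused after time $\tau$.

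**Lemma 3.2.** *There exist $\tau>0$, distinct points $X_1,X_2\in\Pi$, and disjoint compact sets $Z_1,Z_2\subset\Pi$ such that the matrix*
$$\gamma_{ij}=\int_{Z_i}\omega[Sf_{X_j}]$$
*has an eigenvalue of modulus larger than $3/2$.*

*Proof.* Fix two distinct wall points $Y_1,Y_2$, off the axis if $d=3$. Choose smooth functions $0\le\chi_i^0\le1$, admissible in (5) and with disjoint supports, such that $\chi^0_1=1$ near $Y_2$ and $\chi^0_2=1$ near $Y_1$.

The field $P\mathcal C\chi_i^0$ is bounded, because it differs from $\mathcal C\chi_i^0$ by the gradient of the solution of a Neumann problem with smooth, compactly supported data. Its stream function is thus continuous and vanishes on the wall. Given $\varepsilon>0$, we can therefore choose $X_j$ close to $Y_j$ so that $|\xi[P\mathcal C\chi_i^0](X_j)|<\varepsilon$ for all $i,j$.

Take $\beta_j\in C_c^\infty(\Pi)$ with $0\le\beta_j\le1$ and $\beta_j(X_j)=1$, supported where $\chi^0_{3-j}=1$. Set
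$$\chi_1=\chi_1^0+\beta_1-\beta_2,\qquad \chi_2=\chi_2^0-\beta_1+\beta_2 .$$
Then $\chi_i\ge0$ and $\chi_1+\chi_2\le1$. Since $P\mathcal C\beta_j=\mathcal C\beta_j$, the entries of the matrix $\xi[P\mathcal C\chi_i](X_j)$ are within $\varepsilon$ of those of
$$\begin{pmatrix}1&-1\\-1&1\end{pmatrix},$$
which has the eigenvalue $2$.

By (5),
$$\int_\Pi\chi_i\,\omega[Sf_{X_j}]=\xi[e^{-2\tau A}P\mathcal C\chi_i](X_j).$$
We claim that this converges to $\xi[P\mathcal C\chi_i](X_j)$ as $\tau\downarrow0$. The curl of $e^{-tA}P\mathcal C\chi_i$ solves the heat equation in the interior and has a smooth initial value. By interior regularity it is locally bounded up to $t=0$. The stream functions are therefore bounded in $H^2_{loc}(\Pi)$. They converge in $H^1_{loc}(\Pi)$, and hence pointwise.

Fix $\varepsilon$ and then $\tau$ sufficiently small. The pair $(\chi_1,\chi_2)$ is a weak $L^2$ limit of pairs of characteristic functions of disjoint compact subsets of $\Pi$. To see this, divide each cell of a fine grid in the appropriate proportions. The claim follows, since $\omega[Sf_{X_j}]$ is square integrable on the supports involved. $\square$

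From now on $\tau$, $X_j$ and $Z_j$ are fixed, and $f_j=f_{X_j}$. For a volume preserving diffeomorphism $\Phi$ put $\Phi^*\varphi=(\nabla\Phi)^{-1}\varphi\circ\Phi$. If $\Phi$ is the identity outside a compact subset of $\mathbb R^d_+$, define operators on $H_+$ by
$$(T_\Phi w,\varphi)=(w,\Phi^*\varphi),\qquad M_\Phi=SD_\lambda T_\Phi S,\qquad N_\lambda=SD_\lambda S .$$
The operator $N_\lambda$ has norm at most one. The difference $M_\Phi-N_\lambda$ is compact, because $\Phi^*-I$ maps bounded subsets of $V_+$ to bounded subsets of $V_+$ with a fixed compact support. Outside the closed unit disc, the spectrum of $M_\Phi$ thus consists of isolated eigenvalues of finite multiplicity.

**Lemma 3.3.** *There exist $\lambda>1$ and a solenoidal field $v\in C_c^\infty((0,1)\times\mathbb R^d_+)^d$, with time-one map $\Phi$, such that $M_\Phi$ has an eigenvalue of modulus larger than one.*

*Proof.* Suppose that $\Phi$ is induced by a compactly supported diffeomorphism of $\Pi$ which preserves area in the canonical coordinates. Then $H^{sym}$ is invariant under $M_\Phi$, and
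$$\Phi^*\mathcal C\xi=\mathcal C(\xi\circ\Phi),\qquad D_\lambda^*\mathcal C\xi=\mathcal C(\xi(\cdot/\lambda)).$$
By (5), on $H^{sym}$ we have $M_\Phi=N_\lambda+C_\Phi$, where
$$(C_\Phi w,\varphi)=\int_\Pi\omega[Sw](X)\big\{\xi(\Phi(X)/\lambda)-\xi(X/\lambda)\big\}\,dX,\qquad\xi=\xi[S\varphi]. \tag{6}$$
On bounded sets $\xi$ has Lipschitz constant at most $C|\varphi|$. So (6) defines a compact operator for every measurable map $\Phi$ of a compact rectangle $\mathcal R\subset\Pi$ into itself, extended by the identity. For fixed $\lambda$ and $\mathcal R$,
$$\|C_\Phi-C_{\Phi'}\|\le C|\Phi-\Phi'|_{L^2(\mathcal R)}. \tag{7}$$

Let $Z_j^\lambda$ be the translate of $Z_j$, in canonical coordinates, by the canonical coordinates of $\lambda X_j$. It lies within a bounded distance of $\lambda X_j$. For large $\lambda$ the four sets $Z_j,Z_j^\lambda$ are disjoint. Let $\Phi_\lambda$ be the measure preserving map which exchanges $Z_j$ and $Z^\lambda_j$ by these translations, for $j=1,2$.

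We have $|\xi(X/\lambda)|\le C|\varphi|/\lambda$ on $Z_j$, and $|\xi(X/\lambda)-\xi(X_j)|\le C|\varphi|/\lambda$ on $Z_j^\lambda$. Hence (6) gives
$$(N_\lambda+C_{\Phi_\lambda})w=\tilde N_\lambda w+\sum_{j=1}^2l_j^\lambda(w)f_j,\qquad l_j^\lambda(w)=\int_{Z_j}\omega[Sw]-\int_{Z_j^\lambda}\omega[Sw],$$
where $\|\tilde N_\lambda-N_\lambda\|\le C/\lambda$. The functionals $l_j^\lambda$ are uniformly bounded. Since $Z_i^\lambda$ escapes to infinity, $l_i^\lambda(f_j)\to\gamma_{ij}$.

Next, $\tilde N_\lambda\to0$ strongly. Indeed, $S$ maps $H_+$ into $L^\infty$, so by duality
$$|SD_\lambda w|\le C|D_\lambda w|_{L^1}=C\lambda^{1-d}|w|_{L^1}$$
on the dense set $C^\infty_{c,\sigma}(\mathbb R^d_+)$. Because $\|\tilde N_\lambda\|\le1+C/\lambda$, it follows that $(\mu-\tilde N_\lambda)^{-1}f_j\to f_j/\mu$ uniformly for $|\mu|\ge5/4$. Therefore
$$\det\big(\delta_{ij}-l_i^\lambda((\mu-\tilde N_\lambda)^{-1}f_j)\big)\to\det(\delta_{ij}-\gamma_{ij}/\mu)$$
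uniformly in that region. By Lemma 3.2 and Hurwitz's theorem, the left hand side has a zero with $|\mu|>5/4$ when $\lambda$ is large. Such a zero is an eigenvalue of $N_\lambda+C_{\Phi_\lambda}$.

Fix this $\lambda$, and a rectangle $\mathcal R$ containing the four sets. We use the following theorem of Brenier and Gangbo [BG]: every measure preserving map of a rectangle is an $L^2$ limit of time-one maps of smooth, compactly supported, divergence free, time dependent vector fields. Apply it to $\Phi_\lambda$ in the canonical coordinates. By (7) the isolated eigenvalue persists. $\square$

### 3.2 Realization by potential flows

Let $\mathcal B$ be the real span of the multipoles with $x_d^*=-2$. Put $\Xi=\{x_d\ge-1\}$ and $[B,B']=(B\cdot\nabla)B'-(B'\cdot\nabla)B$.

**Lemma 3.4.** *Every $v\in C^\infty_{c,\sigma}(\mathbb R^d_+)$ is a limit in $C^2(\Xi)^d$ of finite sums of brackets $[B,B']$ with $B,B'\in\mathcal B$.*

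*Proof.* Let $l$ be a continuous functional on $C_0^2(\Xi)^d$ which annihilates the brackets. By the Hahn-Banach theorem it suffices to show $l(v)=0$.

The functional is a sum of derivatives of finite measures, so it extends to fields with bounded derivatives. For $\eta=(i\kappa,-s)$, with $\kappa\in\mathbb R^{d-1}$ and $\operatorname{Re}s>0$, put $\hat l_j(\eta)=l(e^{\eta\cdot x}e_j)$. This is holomorphic in $s$. Dot products below are complex bilinear.

For $k\in\mathbb R^{d-1}\setminus\{0\}$ let $\zeta=(ik,-|k|)$. Integrating a multipole against $e^{ik\cdot x^*}$ over the plane $x^*_d=-2$ gives a nonzero multiple of $\zeta e^{\zeta\cdot x}$. By Fubini's theorem, $l$ annihilates
$$[\zeta e^{\zeta\cdot x},\zeta'e^{\zeta'\cdot x}]=(\zeta\cdot\zeta')(\zeta'-\zeta)e^{(\zeta+\zeta')\cdot x}.$$

Fix $\kappa$ and a real $s>|\kappa|$. Consider all $k,k'$ with $k+k'=\kappa$ and $|k|+|k'|=s$. For these,
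$$\zeta+\zeta'=\eta,\qquad\zeta\cdot\zeta'=\tfrac12(s^2-|\kappa|^2)\ne0,\qquad\eta\cdot(\zeta'-\zeta)=0.$$
The admissible $k$ form a pair of points if $d=2$ and an ellipse if $d=3$. In either case the differences $k'-k$ span $\mathbb R^{d-1}$. So the vectors $\zeta'-\zeta$ span the $(d-1)$-dimensional space $\{c\in\mathbb C^d:\eta\cdot c=0\}$. It follows that $\eta_i\hat l_j(\eta)=\eta_j\hat l_i(\eta)$. By analytic continuation this holds whenever $\operatorname{Re}s>0$.

Fourier inversion for $e^{x_d}v$ represents $v$ as $\int\tilde v(\eta)e^{\eta\cdot x}\,d\eta$ over the set $\operatorname{Re}s=1$. Here $\tilde v$ decreases rapidly and $\eta\cdot\tilde v(\eta)=0$. Since $\hat l(\eta)$ is parallel to $\eta$, we obtain $l(v)=0$. $\square$

**Proof of Proposition 3.1.** Take $\lambda$ and $v$ from Lemma 3.3. Let $\Phi_t$ be the flow of $v$, so that $\Phi=\Phi_1$. Choose $\rho\in(1,\lambda^{1/2})$ below the modulus of the unstable eigenvalue, and such that the circle $|\mu|=\rho$ avoids the spectrum of $M_\Phi$. The spectral properties in the proposition hold for $M_\Phi$ and are stable under small perturbations in norm.

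*Step 1: approximation of the flow.* For every $\varepsilon>0$ there is a carrier $B$ on $[0,1]$, with values in $\mathcal B$, whose flow $\Psi_t$ satisfies
$$\sup_{0\le t\le1}|\Psi_t-\Phi_t|_{C^1(\{x_d\ge-1/2\})}\le\varepsilon. \tag{8}$$

To see this, first replace $v$ by a field which is piecewise constant in time. By Lemma 3.4, replace each of its values by a sum of brackets. The elements of $\mathcal B$ have bounded derivatives of all orders on $\Xi$. Following $B',B'',-B',-B''$ in turn, each for time $\sqrt s$, gives the map
$$x\mapsto x+s[B',B''](x)+O(s^{3/2})$$
in $C^1$, and all intermediate maps are within $O(\sqrt s)$ of the identity. Composing these maps over the terms of a sum of brackets gives a consistent one-step scheme for that sum. It converges in $C^1$ as $s\to0$. Finally, reparametrize each piece so that it fits into its time step and has a smooth, compactly supported coefficient. This proves (8).

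*Step 2: excluding inflow.* Let $\varepsilon$ be so small that $v=0$ for $x_d\le3\varepsilon$. Continue $B$ on $[1,2]$ by a multiple of $e_d$, with a compactly supported coefficient, which translates monotonically by $-3\varepsilon e_d$. By (8), the image of $\{x_d\ge-1/2\}$ under $\Psi_2$ contains $\mathbb R^d_+$.

A particle which lies in $\mathbb R^d_+$ at time $2$ has been there at all earlier times. Indeed, if $\Psi_2(x)_d>0$, then $\Phi_1(x)_d>2\varepsilon$. Hence $\Phi_t(x)_d>2\varepsilon$ and $\Psi_t(x)_d>\varepsilon$ for all $t\le1$.

Consequently, for $\varphi\in C^\infty_{c,\sigma}(\mathbb R^d_+)$, the fields
$$\varphi(t)=(\Psi_2\circ\Psi_t^{-1})^*\varphi$$
belong to $C^\infty_{c,\sigma}(\mathbb R^d_+)$. They solve $\varphi_t+[B,\varphi]=0$ and satisfy $|\varphi(t)|_{H^1}\le C_\varepsilon|\varphi|_{H^1}$. Since $\Psi_2$ is within $4\varepsilon$ of $\Phi$ in $C^1$, we also have
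$$|\varphi(0)-\Phi^*\varphi|\le C\varepsilon|\varphi|_{H^1}, \tag{9}$$
with $C$ independent of $\varepsilon$.

*Step 3: fast execution.* Let $\mathcal T^\delta$ be the solution operator of (1) for $b=\delta^{-1}B(t/\delta)$ on $[0,2\delta]$. In the time variable $t/\delta$ this is the problem with drift $B$ and viscosity $\delta$. Its energy estimate gives
$$\delta\int_0^2|\nabla w|^2\,dt\le C_\varepsilon|w(0)|^2.$$
Test the equation with $\varphi(t)$. Because $\nabla B$ is symmetric,
$$\tfrac d{dt}(w,\varphi)=(w,\varphi_t+[B,\varphi])-\delta(\nabla w,\nabla\varphi)=-\delta(\nabla w,\nabla\varphi).$$
Together with (9) this yields
$$|((\mathcal T^\delta-T_\Phi)w(0),\varphi)|\le(C\varepsilon+C_\varepsilon\sqrt\delta)\,|w(0)|\,|\varphi|_{H^1}.$$
The estimate extends to $\varphi\in V_+$ by density, and $D_\lambda^*S$ maps $H_+$ boundedly into $V_+$. Choosing first $\varepsilon$ and then $\delta$, we can therefore make
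$$SD_\lambda\mathcal T^\delta S=D_\lambda e^{-\lambda^2\tau A}\,\mathcal T^\delta e^{-\tau A}$$
as close to $M_\Phi$ in norm as we wish.

The factor following $D_\lambda$ on the right is the solution operator of a carrier on an interval of length $\tau+2\delta+\lambda^2\tau$. This carrier vanishes near both ends of the interval. Choose $t_*$ so that $[t_*,\lambda^2t_*]$ has this length, place the carrier there, and extend it by the scaling law. A parabolic rescaling reduces to $t_*=1$ without changing the spectrum. The scaling law gives $D_\lambda\mathcal T(\lambda^2,1)=\mathcal T(1,\lambda^{-2})D_\lambda$, which completes the proof. $\square$

## 4 Construction of the States

We now prove Theorem 2.1. Choose coordinates such that $t_0=0$, $x_0=0$, and $e_d$ is the inner normal at $x_0$. Then $\ell^{-1}\Omega\to\mathbb R^d_+$ as $\ell\to0$. Moreover, if $x_d^*<0$ and $\ell$ is small, then
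$$|x-\ell x^*|\ge c\,(|x|+\ell)\qquad\text{for all }x\in\overline\Omega. \tag{10}$$

We regard $M$ as an operator on $\mathcal H$. Let $\mathsf P$ be its Riesz projection for $|\mu|>\rho$, let $\mathsf Q=I-\mathsf P$, and let $\mathcal E=\mathsf P\mathcal H\subset H_+$. This is a real space of finite positive dimension. There are $C_0$ and $\kappa<1$ such that
$$\|M^j\mathsf Q\|\le C_0(\kappa\rho)^j,\qquad\|M^{-j}\mathsf P\|\le C_0(\kappa/\rho)^j,\qquad j\ge0, \tag{11}$$
where the inverse is taken on $\mathcal E$.

### 4.1 The boundary data

The approximation in Theorem 2.1 (iii) requires smooth controls which excite the unstable modes. For a solenoidal $\phi\in C_c^\infty((\frac12,1)\times\mathbb R^d)^d$, let $z_G(\phi)\in H(G)$ be the value at $t=1$ of the Stokes solution in $G$ with boundary values $\phi$ and zero value at $t=\frac12$. Equivalently, it is the final value of the solution of (1) with $b=0$, $v=0$ and $F=-(\phi_t-\Delta\phi)$.

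**Lemma 4.1.** *There is a linear mapping $c\mapsto\phi_c$ on $\mathcal E$ with $\mathsf Pz_{\mathbb R^d_+}(\phi_c)=c$.*

*Proof.* It suffices to show that the fields $z_{\mathbb R^d_+}(\phi)$ are dense in $H_+$. Let $\varphi\in H_+$ be orthogonal to all of them, and put $\varphi(t)=e^{-(1-t)A}\varphi$, extended by zero. Then
$$\int_{1/2}^1(\phi_t-\Delta\phi,\varphi(t))\,dt=0$$
for all admissible $\phi$. Hence $\operatorname{curl}\varphi(t)$ solves the backward heat equation in $(\frac12,1)\times\mathbb R^d$. It is therefore analytic in $x$, and it vanishes for $x_d<0$. So $\varphi(t)\in\mathcal H$ is free of curl and divergence, and is zero. Letting $t\to1$ gives $\varphi=0$. $\square$

By the energy estimate, $|z_G(\phi_c)|\le C_1|c|$ with $C_1$ independent of $G$.

Let $m$ be a large integer. It will be fixed in Lemma 4.2 in terms of $\lambda,\rho,\kappa,C_0,C_1$ only. Put
$$\Lambda=\lambda^m,\quad R=\rho^m,\quad\ell_n=\Lambda^{-n},\quad t_n=\ell_n^2,\quad I_n=[t_{n+1},t_n],\quad G_n=\ell_n^{-1}\Omega .$$
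We require $\Lambda^2\ge2$. By the scaling law, $M^m=\mathcal T(1,\Lambda^{-2})D_\Lambda$.

We first remove the constant field from $B$. Let $\beta$ be the multiple of the multipole with pole $-e_d$ which satisfies $\beta(0)=e_d$. On $[\lambda^{-2},1]$ replace $e_d$ in $B$ by $\beta(x/k)$, which is again a multiple of a multipole, and extend by the scaling law. Call the result $\tilde B$. By Lemma 1.2 (ii) we can fix $k$ so large that the solution operators of $B$ and $\tilde B$ on $[\Lambda^{-2},1]$ differ by at most $3$ in norm.

We can write $\tilde B=\nabla\partial_d\psi$, where $\psi$ is a combination of functions $\partial_d^5E(x-x^*)$ and satisfies $\psi(t,x)=\lambda^{-1}\psi(\lambda^2t,\lambda x)$. By (10), $\psi(t,\cdot)$ is harmonic near $\overline\Omega$ for small $t$, and on $\overline\Omega$
$$|\partial_t^i\nabla^j\psi|\le C_{ij}\,\ell^{1-2i-j}(1+|x|/\ell)^{-5-j},\qquad \ell=\sqrt t.$$

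Take $\chi\in C_c^\infty(\mathbb R^d)$, equal to one near $0$, with $\Gamma\cap\operatorname{supp}\chi\subset\Gamma_c$. For a large integer $n_0$ put $h=t_{n_0}$ and
$$b=\nabla\partial_d(\chi\psi)-e_d\Delta(\chi\psi)\quad\text{for }0<t\le h,\qquad b=0\quad\text{otherwise}.$$
This field is solenoidal, vanishes near each $t_n$, and satisfies (2).

The term $b'=-e_d\Delta(\chi\psi)$ is supported where $\nabla\chi\ne0$. There it is $O(\ell^4)$, together with $b'_t$ and its spatial derivatives. Since $b-b'$ is a gradient,
$$b_t-\Delta b+(b\cdot\nabla)b=\nabla(\cdots)+b'',\qquad|b''(t)|_{L^\infty(\Omega)}\le C\ell^4. \tag{12}$$

From (2) we get $|b(t)|_{L^p(\Gamma)}\le C\ell^{(d-1)/p-1}$. Thus the norm of $b$ in $L^q(I_n;L^p(\Gamma))$ is at most $C\ell_n^\theta$. Summation over $n\ge n_0$ proves Theorem 2.1 (i).

### 4.2 The linearized problem

For a velocity $w$ and a force $F$ on $(0,h]\times\Omega$ put
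$$w_n(t,x)=\ell_nw(\ell_n^2t,\ell_nx),\qquad F_n(t,x)=\ell_n^3F(\ell_n^2t,\ell_nx),\qquad(t,x)\in[\Lambda^{-2},1]\times G_n.$$
Let $v_n=w_n(1)$, so that $w_n(\Lambda^{-2})=D_\Lambda v_{n+1}$.

The rescaled fields $b_n$ converge to $\tilde B$ in the sense of Lemma 1.2. Let $\mathcal T_n$ be their solution operators on $G_n$, and put $L_n=\mathcal T_nD_\Lambda$ and $\mathcal Z_nc=z_{G_n}(\phi_c)$. Lemma 1.2 and the finite rank of $\mathsf P$ give, for all large $n$,
$$\|L_n-M^m\|\le6,\qquad\|(\mathsf P\mathcal Z_n)^{-1}\|_{\mathcal L(\mathcal E)}\le2. \tag{13}$$
The first bound is not small, but it will be dominated by the spectral gap of $M^m$.

Let $\mathcal X$ be the Banach space of solenoidal $w\in C((0,h];H^1(\Omega)^d)$, and $\mathcal Y$ the Banach space of forces, for which the respective norms
$$\|w\|_{\mathcal X}=\sup_{n\ge n_0}R^{n-n_0}|w_n|_{L^\infty(H^1(G_n))},\qquad\|F\|_{\mathcal Y}=\sup_{n\ge n_0}R^{n-n_0}|F_n|_{L^\infty(L^{3/2}(G_n))}$$
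are finite.

Let $n_0<K\le\infty$, with the convention $t_\infty=0$. Put $b^K=b$ for $t\ge t_K$ and $b^K=0$ for $t<t_K$. Given $a\in\mathcal E$ and $F\in\mathcal Y$, we seek $w\in\mathcal X$ with
$$w_t-\Delta w+(b^K\cdot\nabla)w+(w\cdot\nabla)b^K+\nabla\mathsf p=F\ \text{ for }t>t_{K+1},\qquad\mathsf Pv_{n_0}=a. \tag{14}$$
The remaining conditions depend on $K$.

- If $K=\infty$, then $w$ has zero boundary values.
- If $K<\infty$, then $w=0$ for $t\le t_{K+1}$. On $I_K$ the rescaled field $w_K$ has boundary values $\phi_c$, where $c\in\mathcal E$ is an additional unknown. For $t\ge t_K$ the boundary values are zero.

**Lemma 4.2.** *The integer $m$ can be chosen so that, for all large $n_0$ and all $K$, this problem has a unique solution, and*
$$\|w\|_{\mathcal X}+R^{K-n_0}|c|\le C_3(|a|+\|F\|_{\mathcal Y}).$$
*The constant $C_3$ is independent of $n_0$ and $K$. For $K=\infty$ the term with $c$ is omitted.*

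*Proof.* For sequences write $[v]=\sup_nR^{n-n_0}|v_n|$. The values $v_n$ have to satisfy
$$v_n=L_nv_{n+1}+g_n\quad(n_0\le n<K),\qquad v_K=\mathcal Z_Kc+g_K\quad(\text{if }K<\infty).$$
Here $g_n\in H(G_n)$ is the response to $F_n$, and $[g]\le C\|F\|_{\mathcal Y}$ by Lemma 1.1.

Put $\eta_n=(L_n-M^m)v_{n+1}+g_n$ for $n<K$, and $\eta_K=g_K$. Then the recursion, together with $\mathsf Pv_{n_0}=a$, is equivalent to
$$\begin{aligned}\mathsf Pv_n&=M^{-m(n-n_0)}a-\sum_{j=1}^{n-n_0}M^{-mj}\mathsf P\eta_{n-j},\\ \mathsf Qv_n&=M^{m(K-n)}\mathsf Q\mathcal Z_Kc+\sum_{j=0}^{K-n}M^{mj}\mathsf Q\eta_{n+j},\\ c&=(\mathsf P\mathcal Z_K)^{-1}\mathsf P(v_K-\eta_K).\end{aligned}$$
For $K=\infty$ the terms with $c$ are absent, and the second formula follows from (11) and $[v]<\infty$.

For given $\eta$, these formulas determine in turn $\mathsf Pv$, $c$ and $\mathsf Qv$. By (11) and (13),
$$[v]+R^{K-n_0}|c|\le C_2(|a|+[\eta]),$$
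where $C_2$ depends only on $C_0$, $C_1$ and $\kappa$. In particular it is independent of $m$. On the other hand, (13) gives
$$[\eta]\le6R^{-1}[v]+[g].$$
Fix $m$ such that $\rho^m\ge12C_2$. The contraction principle then yields a unique solution $(v,c)$, and $[v]+R^{K-n_0}|c|\le2C_2(|a|+[g])$.

The recursion shows that $v_n\in H(G_n)$. Hence the solutions on the intervals $I_n$ fit together. The first estimate of Lemma 1.1, applied on $I_{n+1}$, bounds $|v_{n+1}|_{H^1}$. The second estimate then bounds $w_n$ in $L^\infty(H^1)$. On $I_K$ we apply the second estimate to $w_K-\phi_c$, which starts from zero. $\square$

### 4.3 The nonlinear problem

By (12), the field $y=\bar y+b^K+w$ solves the Navier-Stokes equations on $(0,h)$ if $w$ solves (14) with $F=f^K-\mathcal N(w)$, where
$$\begin{aligned}\mathcal N(w)&=(w\cdot\nabla)w+(\bar y\cdot\nabla)w+(w\cdot\nabla)\bar y,\\ f^K&=-\mathbf 1_{\{t>t_K\}}\big((\bar y\cdot\nabla)b+(b\cdot\nabla)\bar y+b''\big).\end{aligned}$$

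The domains $G_n$ satisfy a uniform cone condition. So $H^1(G_n)\subset L^6(G_n)$ with a uniform constant. The assumption on $\bar y$ gives, after rescaling,
$$|\bar y_n|_{L^6}+|\nabla\bar y_n|\le C\ell_n^{1/2}.$$
By (2), the fields $b_n$ are bounded in $H^1(G_n)$. Using $|(v\cdot\nabla)w|_{L^{3/2}}\le|v|_{L^6}|\nabla w|$, the bound in (12), and $R\le\Lambda^{1/2}$, we find
$$\|f^K\|_{\mathcal Y}\le Ch^{1/4},\qquad\|\mathcal N(w)-\mathcal N(w')\|_{\mathcal Y}\le C\big(\|w\|_{\mathcal X}+\|w'\|_{\mathcal X}+h^{1/4}\big)\|w-w'\|_{\mathcal X},$$
uniformly in $K$ and $n_0$.

Consider the mapping which sends $w$ to the solution of (14) with $F=f^K-\mathcal N(w)$. By Lemma 4.2 there is $\delta>0$ such that, for all large $n_0$, all $K$ and all $|a|\le\delta/(4C_3)$, this mapping is a contraction of the ball $\|w\|_{\mathcal X}\le\delta$. Denote its fixed point by $w^{a,K}$, and put $w^a=w^{a,\infty}$.

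**Proof of Theorem 2.1 (ii).** Undoing the scaling in $\|w^a\|_{\mathcal X}\le\delta$ gives (3), with $\sigma=\log\rho/(2\log\lambda)$. By (2) and (3), the field $b+w^a$ is bounded in $L^2$, belongs to $L^1(0,h;H^1)$, and tends weakly to zero as $t\downarrow0$. Hence $y^a=\bar y+b+w^a$ continues $\bar y$ as a state across the singular time. Beyond $t=h$ we continue it as a Leray-Hopf solution with the control $\bar u$.

The boundary values of $y^a$ are $\bar u+b|_\Sigma$, and they do not depend on $a$. The relation $\mathsf Pv_{n_0}=a$ shows that the fields $y^a(h)$ are pairwise different. The parameter $a$ ranges over a ball in $\mathcal E\ne\{0\}$, so there is a continuum of states.

**Proof of Theorem 2.1 (iii).** For $K<\infty$ put $y_K=\bar y+b^K+w^{a,K}$, continued in the same way. Its boundary values $u_K$ are those of
$$g+b^K+\ell_K^{-1}\phi_c(t/\ell_K^2,x/\ell_K),$$
where $g$ is a smooth solenoidal extension of $\bar u$. The vector $c=c(a,K)$ is bounded uniformly in $K$. For large $n_0$ the last term vanishes on $\Gamma\setminus\Gamma_c$. Thus $u_K\in U_{reg}$, and
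$$|u_K-u|_{L^q(L^p)}\le C\ell_K^\theta\to0$$
for every supercritical pair.

On each fixed interval $I_n$, the fields $w^{a,K}$ with $K>n$ are bounded in $L^\infty(V(\Omega))$. Their time derivatives are bounded in $L^\infty(V(\Omega)^*)$. By the Arzelà-Ascoli theorem and a diagonal argument, a subsequence converges in $C(I_n;H(\Omega))$ for every $n$.

The limit solves the nonlinear problem with $K=\infty$ and the same $a$. It is continuous with values in $V(\Omega)$ by Lemma 1.1, and it lies in the ball of radius $\delta$ in $\mathcal X$. So it equals $w^a$, and the whole sequence converges. The bound (3) holds uniformly in $K$, and $b^K\to b$ in $L^2(Q)$. Therefore $y_K\to y^a$ in $L^2$ up to time $h$.

If $d=2$, then $y_K$ lies in the energy class and hence equals $y(u_K)$. Since $y_K(h)\to y^a(h)$ in $L^2$, continuous dependence on the initial value gives convergence on the rest of the time interval. $\square$

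## 5 Derivatives and Newton's Method

We return to $(\mathcal P)$, with $d=2$, $y_0\in H(\Omega)$ and $\alpha\ge0$. The reduced functional $\hat J$ is defined on $U_{reg}$. By the standard energy theory it is smooth on each finite dimensional subspace. We measure its derivatives in the norm of $L^2(\Sigma)$:
$$\|\hat J'(u)\|=\sup|\hat J'(u)v|,\qquad\|\hat J''(u)\|=\sup|\hat J''(u)(v,v)|,$$
where the suprema are taken over $v\in U_{reg}$ with $|v|_{L^2(\Sigma)}\le1$.

**Theorem 5.1.** *Let $d=2$. For all targets $z$ outside a meagre subset of $L^2(Q)^2$, and for every open ball $\mathcal O\subset U^{2,2}$, the functional $\hat J$ is not uniformly continuous on $\mathcal O\cap U_{reg}$, and*
$$\sup_{u\in\mathcal O\cap U_{reg}}\|\hat J'(u)\|=\sup_{u\in\mathcal O\cap U_{reg}}\|\hat J''(u)\|=\infty.$$

*Proof.* By Theorem 2.3 (i) there is a countable dense set of controls $u^j\in U^{2,2}$, each of which has two different limit states $y^j$ and $\tilde y^j$. We exclude the targets in the countably many hyperplanes
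$$\{z:|y^j-z|_{L^2(Q)}=|\tilde y^j-z|_{L^2(Q)}\}.$$

Choose $u^j\in\mathcal O$. There are regular controls $u_K\to u^j$ and $\tilde u_K\to u^j$ for which $\hat J(u_K)-\hat J(\tilde u_K)$ has a nonzero limit. So $\hat J$ is not uniformly continuous. By the mean value theorem, $\hat J'$ is unbounded on $\mathcal O\cap U_{reg}$.

Suppose that $\|\hat J''\|\le C$ on $\mathcal O\cap U_{reg}$, and fix $u^0$ in this set. Since $\hat J\ge0$, Taylor's formula at $u^0\pm v$ gives
$$|\hat J'(u^0)v|\le\hat J(u^0)+\tfrac C2|v|^2_{L^2(\Sigma)}$$
for all small regular $v$. Hence $\|\hat J'(u^0)\|<\infty$. Integrating $\hat J''$ along segments then bounds $\hat J'$ on all of $\mathcal O\cap U_{reg}$, which is a contradiction. $\square$

The convergence theory for Newton's method in [HK] rests on a locally Lipschitz continuous Hessian. For generic targets, Theorem 5.1 shows that this hypothesis fails in the norm of $L^2(\Sigma)$ near every control, however large $\alpha$ is. For smooth planar domains, Theorem 2.3 (ii) shows that it holds for $(\mathcal P)$ in the norm of $L^3(\Sigma)$. Among the spaces $L^p(\Sigma)$, this is therefore the largest one in which that hypothesis is available for generic targets.

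Some questions are not settled here. Our controls use both the normal and the tangential velocity, so the results do not cover pure blowing and suction. We have not treated the endpoint spaces $L^2(0,T;L^\infty(\Gamma))$ and $L^2(0,T;H^{1/2}(\Gamma))$. We also do not decide whether $(\mathcal P)$ has a minimizer.
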